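\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\def\E{{\mathbb E}}
\def\tB{\tilde{\mathcal B}}
\def\CE{{\mathcal E}}
\def\bd{{\mathbf d}}
\def\by{{\mathbf y}}
\def\bZ{{\mathbf Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\title{On exact asymptotics of the distribution of maximal vertex degree
of random graphs and of restricted Bell polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Erd\H os-R\'enyi random graphs with $n$ vertices and edge probability $p$ such that $n^2p(1-p)\to\infty$. We find, up to a factor $1+o(1)$, the probability that all vertex degrees belong to a given interval and the probability that the maximal degree takes a given value. Apart from the trivial cases of the empty and the complete graph, the formulas are uniform over all intervals and all values, however small the probabilities are. The proof combines the enumeration theorem of McKay, Wormald and Liebenau with a change of measure.

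We also obtain a saddle-point formula with a uniform error bound for high one-sided moments of sums of Bernoulli variables. Its Poisson case gives the restricted Bell polynomials $\tB_k(x)$ up to a factor $1+o(1)$ for all $x\ge e^{-o(\sqrt k)}$, with a dependence on the parity of $k$ that starts at $x\asymp k^3$.
\end{abstract}

\section{Introduction}

The extreme eigenvalues of the matrices attached to a sparse random graph depend strongly on its largest vertex degree \cite{KS}. One is therefore led to ask how likely this degree is to take an atypical value.

Let $\Gamma_n^{(\rho)}$ be the Erd\H os-R\'enyi graph \cite{B}. Its adjacency matrix is symmetric with zero diagonal, and the entries above the diagonal are independent,
\begin{equation}
{\rm a}_{ij}=\begin{cases}1,&\text{with probability } p=\rho/n,\\
0,&\text{with probability } q=1-p,\end{cases}\qquad 1\le i<j\le n.
\end{equation}
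We write $d_i=\sum_j{\rm a}_{ij}$ for the degrees, $\bd=(d_1,\dots,d_n)$, and $d_{\min}$, $d_{\max}$ for the extreme degrees.

Khorunzhiy \cite{K1} studied $d_{\max}$ through the central moments $\tB_k(x)$ of the Poisson law with mean $x$, which he called restricted Bell polynomials. His Theorem 2.2 describes their growth for non-vanishing $x=o(k^{3/2})$. His concentration result, Theorem 3.3, says that for $\rho=\chi\ln n$ the probability
\begin{equation}\label{dev}
P\left(|d_{\max}/\rho-1|\ge s\right)
\end{equation}
vanishes when $s$ exceeds an explicit constant, and that $d_{\max}/\rho\to1$ when $\rho/\ln n\to\infty$.

The typical value and the limit law of $d_{\max}$ are classical \cite{B80,B}, and its far upper tail is given by the first moment. The lower tail is harder, because it constrains all the degrees at once and their dependence matters. For constant $p$, Riordan and Selby \cite{RS} proved that $P(d_{\max}\le np+t\sqrt{npq})=(c(t)+o(1))^n$, where $c(0)=0.6102\ldots$ instead of $1/2$. McKay, Wanless and Wormald \cite{MWW} found $P(d_{\max}\le b)$ up to a factor $1+o(1)$ for $p=1/2$ and $b\ge n/2-n^{1/2+\varepsilon}$ with small $\varepsilon>0$. Grimmett and Janson \cite{GJ} treated bounded $\rho$ and a fixed set of allowed degrees on the exponential scale. For slowly growing $\rho$, the lower tail was found on the doubly logarithmic scale in \cite{BBG}. The binomial model of the degree sequence \cite[Proposition 1.1]{LW} applies at nearly all densities, but to events of probability $n^{-O(1)}$.

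Our main results, Theorems \ref{Tint} and \ref{Tpoint}, determine $P(a\le d_{\min},\,d_{\max}\le b)$ and $P(d_{\max}=b)$ up to a factor $1+o(1)$, uniformly in all non-trivial $a$ and $b$, under the sole condition
\begin{equation}\label{cond}
n^2pq\to\infty .
\end{equation}
By summation they give the asymptotics of \eqref{dev} for every $s$. To our knowledge, no formula covering this range was known. We also sharpen the theorem of \cite{K1} on $\tB_k(x)$ and remove its upper restriction on $x$.

Section 2 contains the statements on moments and Section 3 those on vertex degrees. The theorems are proved in Section 4, and the lemmas they rely on in Section 5. The letters $c,C$ denote positive absolute constants, and $f\sim g$ means $f=g(1+o(1))$.

\section{Bernoulli sums and restricted Bell polynomials}

Let $X$ be either a finite sum of independent Bernoulli variables with arbitrary means, or a Poisson variable. We assume that $X$ is not constant and put $K(u)=\ln\E e^{u(X-\E X)}$. By strict convexity, the equation
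\begin{equation}\label{saddle}
uK'(u)=k+1
\end{equation}
has one positive root $u_+$ and one negative root $u_-$. Let
\[
S_k(u)=\frac{k!\,e^{K(u)}}{|u|^k\sqrt{2\pi\,(k+1+u^2K''(u))}},\qquad y_\pm=\max(\pm y,0).
\]

\begin{theorem}\label{Tmom}
For each choice of sign, if $k\ge3$ and $u_\pm^2\le k$, then
\begin{equation}\label{mom}
\left|\frac{\E(X-\E X)_\pm^k}{S_k(u_\pm)}-1\right|\le C\,\frac{1+u_\pm^2}{k}.
\end{equation}
\end{theorem}

The constant does not depend on $X$. Thus \eqref{mom} applies to the vertex degree itself, also in inhomogeneous graphs, without the Poisson approximation that requires $k=o(\sqrt n)$ and $k\rho=o(n)$ in \cite{K1}. The uniform moment estimates of \cite{La,S} are accurate up to a factor $C^k$.

If $X$ is Poisson with mean $x$, then $K(u)=x(e^u-u-1)$ and $\E(X-x)^k=\tB_k(x)$. The coefficient of $x^j$ in this polynomial counts the partitions of $k$ elements into $j$ blocks of size at least two.

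\begin{theorem}\label{Tbell}
Let $k\to\infty$ and $x=x_k\ge e^{-o(\sqrt k)}$.

\noindent a) If $x=o(k^3)$ and $u>0$ solves $xu(e^u-1)=k+1$, then
\begin{equation}\label{bella}
\tB_k(x)\sim\frac{k!\,\exp\{x(e^u-u-1)\}}{u^k\sqrt{2\pi(k+1+xu^2e^u)}}.
\end{equation}
b) If $k^3=O(x)$ and $\theta=k^{3/2}/(6\sqrt x)$, then
\begin{equation}\label{bellb}
\tB_k(x)\sim\sqrt2\left(\frac{kx}{e}\right)^{k/2}\times
\begin{cases}\cosh\theta,&k\text{ even},\\ \sinh\theta,&k\text{ odd}.\end{cases}
\end{equation}
\end{theorem}

\noindent{\it Remark.} Formulas with one saddle point appear in \cite[(4.35)]{K1} and, for compound Poisson laws, in \cite{K2}. The proof of b) shows that \eqref{bella} fails when $k^3=O(x)$.

\section{Distribution of maximal vertex degree}

Put $\ell=n-1$ and $N=n\ell/2$. Let $I=\{a,\dots,b\}$ with $0\le a\le b\le\ell$. We always exclude $I=\{0\}$ and $I=\{\ell\}$, for which $P(\bd\in I^n)$ equals $q^N$ and $p^N$. For $0<r<1$ we define a truncated binomial variable $Z^{(r)}$ by
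\[
P(Z^{(r)}=j)=\frac{B_r(j)}{B_r(I)},\quad j\in I,\qquad
B_r(j)=\binom\ell j r^j(1-r)^{\ell-j},
\]
where $B_r(I)=\sum_{j\in I}B_r(j)$. We also put
\[
Q(r)=\frac{r^2}p+\frac{(1-r)^2}q=1+\frac{(r-p)^2}{pq},\qquad \mu(r)=\frac{r^2}{pQ(r)},
\]
\begin{equation}\label{Lambda}
\Lambda=\max_{0<r<1}\ B_r(I)^n\,Q(r)^{-N}.
\end{equation}
By Lemma \ref{Laux} below, the maximum is attained at the unique root of
\begin{equation}\label{root}
\E Z^{(r)}=\ell\mu(r).
\end{equation}
Unless otherwise stated, $r$ denotes this root, $Z=Z^{(r)}$, $\mu=\mu(r)$, and
\[
M=\ell\mu,\quad D=\ell\mu(1-\mu),\quad v=\frac{\Var Z}{D},\quad
\eta=\E(-1)^Z,\quad \beta=P(Z=b).
\]

\begin{theorem}\label{Tint}
If $n^2pq\to\infty$, then uniformly in $I\ne\{0\},\{\ell\}$,
\begin{equation}\label{main}
P(a\le d_{\min},\ d_{\max}\le b)=(1+\eta^n)\,\frac{e^{(1-v^2)/4}}{\sqrt{2-v}}\ \Lambda\,(1+o(1)).
\end{equation}
\end{theorem}

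\begin{theorem}\label{Tpoint}
If $n^2pq\to\infty$, then uniformly in $1\le b\le n-1$,
\begin{equation}\label{point}
P(d_{\max}=b)=\left(1-e^{-n\beta}\right)(1+\eta^n)\,\frac{e^{(1-v^2)/4}}{\sqrt{2-v}}\ \Lambda\,(1+o(1)),
\end{equation}
where all parameters correspond to $I=\{0,\dots,b\}$.
\end{theorem}

\noindent{\it Remark.} Condition \eqref{cond} is necessary for \eqref{main}: when $I=\{0,\dots,\ell\}$, the probability is $1$ and the main term is $1+(1-2p)^{n\ell}$. For constant $p$, $a=0$ and $b=\lfloor np+t\sqrt{npq}\rfloor$, the substitution $r=p-y\sqrt{pq/n}$ gives $\Lambda^{1/n}\to\max_y\Phi(t+y)e^{-y^2/2}$, where $\Phi$ is the normal distribution function. This is the constant of \cite{RS}. For $a=b$, \eqref{main} is the known count of regular graphs \cite{LW}. Truncated binomial variables were used for this problem in \cite{MWW}, and the Poisson analogue of \eqref{root} occurs in \cite{GJ}.

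\medskip
The properties of $Z$ that we need are collected in the next lemma, proved in Section 5. We write $\logit r=\ln(r/(1-r))$.

\begin{lemma}\label{Laux}
a) For every $r\in(0,1)$ and convex $f$ we have $\E f(Z^{(r)})\le\E f(Y)$, where $Y$ is binomial with $\ell$ trials and the same mean as $Z^{(r)}$.

\noindent b) As a function of $s=\logit r$, $F=n\ln B_r(I)-N\ln Q(r)$ satisfies
\[
F'=n\big(\E Z^{(r)}-\ell\mu(r)\big),\qquad
F''=n\big(\Var Z^{(r)}-2\ell\mu(r)(1-\mu(r))\big).
\]
Equation \eqref{root} has a unique root, this root maximizes $F$, and $0\le v\le1$.

\noindent c) If $M<1/2$, then $a=0$, $\ell p\le4M$ and $P(Z=j)\le(2M)^j$. If $\ell-M<1/2$, then $b=\ell$ and $\ell q\le4(\ell-M)$.

\noindent d) We have $1-|\eta|\ge c\min(1,vD)$. If $a<b$ and \eqref{cond} holds, then also $1-|\eta|\ge n^{-3}/2$ for large $n$.

\noindent e) Let $a=0$. For every $r\in(0,1)$, with $Z=Z^{(r)}$ and $\beta=P(Z=b)$,
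\begin{equation}\label{ident}
\E Z=\ell r-(\ell-b)r\beta,\qquad \Var Z=(1-r)\E Z-(\ell-b)r\beta\,(b-\E Z).
\end{equation}
At the root of \eqref{root}, both $\mu/r$ and $(1-r)/(1-\mu)$ lie in $[1-\beta,1]$, and
\begin{equation}\label{close}
0\le\logit p-\logit r\le-2\ln(1-\beta).
\end{equation}
\end{lemma}

Let us apply \eqref{main} in the critical regime of \cite{K1}. Put $h(\alpha)=\alpha\ln\alpha-\alpha+1$.

\begin{corollary}
Let $\rho=\chi\ln n$ and $b=\lfloor\alpha\rho\rfloor$ with fixed $\chi,\alpha>0$. If $\alpha<1$, then
\[
\ln P(d_{\max}\le b)\sim-\tfrac12\,n\rho\,h(\alpha).
\]
If $\alpha>1$, then $\tau=P(d_1>b)=n^{-\chi h(\alpha)+o(1)}$ and
\begin{equation}\label{crit}
P(d_{\max}\le b)\sim(1-\tau)^n\exp\left\{\left(\tfrac12+o(1)\right)(\alpha-1)^2n\rho\tau^2\right\}.
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{close}, it suffices to take $r=yp$, $0<y\le1$, in \eqref{Lambda}. Let $\alpha<1$. Stirling's formula gives, uniformly in $y$,
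\[
-F/(n\rho)=y\,h(\alpha/y)\,{\bf 1}_{y>\alpha}+(1-y)^2/2+o(1).
\]
The main term has minimum $h(\alpha)/2$, attained at $y=\sqrt\alpha$. The factor before $\Lambda$ in \eqref{main} is $e^{O(\ln n)}$ by Lemma \ref{Laux}d).

Let $\alpha>1$. Stirling's formula gives $B_p(b)=n^{-\chi h(\alpha)+o(1)}$, and comparison with a geometric series gives $B_p(b)\sim(\alpha-1)\tau$. Since $P(Z^{(r)}=b)$ increases with $r$, it is $O(\tau)$ for all $r\le p$. By \eqref{close} and \eqref{ident}, for all parameters between the root and $p$ we have $r\sim\mu(r)\sim p$ and $\Var Z^{(r)}\sim\rho$, so that $F''\sim-n\rho$. At $r=p$ we have $F=n\ln(1-\tau)$ and $F'\sim-n\rho B_p(b)$. Hence $\ln\Lambda-n\ln(1-\tau)\sim n\rho B_p(b)^2/2$. Finally, $v\to1$ and $\eta^n\to0$.
\end{proof}

There are thus two thresholds in the range $\alpha>1$. The classical one, $\chi h(\alpha)=1$, gives the limit of $d_{\max}/\rho$ in probability. The second is $\chi h(\alpha)=1/2$. Above it, $P(d_{\max}\le b)$ is asymptotic to its value for independent degrees. Below it, the ratio of the two tends to infinity.

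\section{Proofs of the theorems}

In both problems we tilt the measure and reduce the question to a limit theorem for auxiliary random variables. For moments this is a local limit theorem. For degrees it is a central limit theorem for independent copies of $Z$. Subsections 4.3--4.5 do not depend on 4.1 and 4.2.

\subsection{Local limit theorem and proof of Theorem \ref{Tmom}}

We treat the positive part; replacing $X$ by $-X$ changes none of the estimates. Let $u=u_+$ and $\kappa=k+1$. Let $X_u$ have the law of $X$ tilted by $e^{uX}$. It is again a Bernoulli sum or a Poisson variable, with variance $\sigma_1^2=K''(u)$. Let $G$ be independent of $X_u$, with density $u^\kappa y_+^ke^{-uy}/k!$ and variance $\sigma_2^2=\kappa/u^2\ge1$.

By \eqref{saddle}, $W=G-(X_u-\E X)$ is centered. Its variance is $\sigma^2=\sigma_1^2+\sigma_2^2$, and its density $f$ and characteristic function $\varphi$ satisfy
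\[
\E(X-\E X)_+^k=k!\,e^{K(u)}u^{-\kappa}f(0)=S_k(u)\,\frac{\sigma}{\sqrt{2\pi}}\int_{\mathbb R}\varphi(t)\,dt .
\]
This is a form of the Fourier-Laplace formula of Pinelis \cite{P}.

Put $w=\min(1,u)$, so that $(\sigma w)^2\ge(\sigma_2w)^2=\kappa/\max(1,u^2)\ge1$. Expanding the logarithm of each factor of $\varphi$, we get for $|t|\le w/2$
\[
\ln\varphi(t)=-\sigma^2t^2/2+i\gamma t^3+O(\sigma^2t^4/w^2),\qquad|\gamma|\le\sigma^2/w,
\]
with an absolute implied constant. Hence, for $|t|\le cw$ with $c$ small,
\[
\varphi(t)=e^{-\sigma^2t^2/2}(1+i\gamma t^3)+O\big(e^{-\sigma^2t^2/4}(\sigma^2t^4+\sigma^4t^6)/w^2\big).
\]
The integral over this range is $\sqrt{2\pi}\,\sigma^{-1}(1+O((\sigma w)^{-2}))$.

Since $\kappa\ge4$, for all $t$ we have
\[
|\varphi(t)|\le e^{-\sigma_1^2(1-\cos t)}(1+t^2/u^2)^{-\kappa/2}
\le e^{-\sigma_1^2(1-\cos t)}(1+\sigma_2^2t^2/4)^{-2}.
\]
For $cw<|t|\le\pi$ this is at most $C(\sigma t)^{-4}$, which contributes $O(\sigma^{-1}(\sigma w)^{-3})$. The first factor has integral at most $C/(1+\sigma_1)$ over a period. Summing over periods, we find that $|t|>\pi$ contributes $O((1+\sigma_1)^{-1}\sigma_2^{-4})=O(\sigma^{-1}\sigma_2^{-3})$. All relative errors are $O((\sigma_2w)^{-2})$, and \eqref{mom} follows. \qed

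\subsection{Proof of Theorem \ref{Tbell}}

a) The assumptions give $u\le\max\{1,\ln(1+\kappa/x)\}=o(\sqrt k)$ and $ku\to\infty$. By Theorem \ref{Tmom}, $\E(X-x)_+^k\sim S_k(u)$. The inequalities $y_-^k\le(k/eu)^ke^{-uy}$ and $xu^2e^u\le\kappa(1+u)$ imply
\[
\E(X-x)_-^k\le(k/eu)^ke^{K(-u)}\le C\sqrt{2+u}\;e^{-2x(\sinh u-u)}S_k(u).
\]
Since $x=\kappa/(u(e^u-1))$, we have $x(\sinh u-u)\ge ck\min(u,1/u)$. The last bound is therefore $o(S_k(u))$.

b) Let $t=\sqrt{\kappa/x}=O(1/k)$. The roots of $u(e^u-1)=t^2$ are $u_\pm=\pm t+O(t^2)$, and at either root
\[
\frac{K(u)}\kappa-\ln\frac{|u|}t=\frac1u-\frac1{e^u-1}+\frac12\ln\frac{e^u-1}u=\frac12+\frac u6+O(u^2).
\]
Also $u^2K''(u)\sim\kappa$. Stirling's formula gives $S_k(u_\pm)\sim2^{-1/2}(kx/e)^{k/2}e^{\pm\theta}$. With Theorem \ref{Tmom}, this proves \eqref{bellb} for even $k$, and for odd $k$ when $\theta$ stays away from zero.

For odd $k$, the polynomial $\tB_k$ has non-negative coefficients and degree $(k-1)/2$. Its leading coefficient is $\binom k3(k-4)!!\sim\sqrt2(k/e)^{k/2}k^{3/2}/6$. Thus the ratio $\tB_k(x)/(\sqrt2(kx/e)^{k/2}\theta)$ is non-decreasing in $\theta$. For $\theta\le\theta_0$ with $\theta_0>0$ fixed, it lies between $1+o(1)$ and $\theta_0^{-1}\sinh\theta_0+o(1)$. Letting $\theta_0\to0$ settles the case $\theta\to0$. \qed

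\subsection{Change of measure for the degree sequence}

To prove uniformity it suffices to treat an arbitrary sequence of intervals $I=I_n$, and we may pass to subsequences. Put $\lambda=\ln n$. A quantity is called {\it negligible} if it is $O(n^{-A})$ for every fixed $A$. Let $\bZ=(Z_1,\dots,Z_n)$ consist of independent copies of $Z$, and let $T=\sum_iZ_i$.

For $\by\in\{0,\dots,\ell\}^n$, let $g(\by)$ be the number of graphs with degree sequence $\by$. Write $2m=n\bar y=\sum_i y_i$ and $\hat\mu=m/N$. With $0^0=1$, define
\[
R(\by)=\frac{g(\by)}{\hat\mu^m(1-\hat\mu)^{N-m}\prod_i\binom\ell{y_i}},\qquad
e^{H(\by)}=\Big(\frac{\hat\mu}\mu\Big)^m\Big(\frac{1-\hat\mu}{1-\mu}\Big)^{N-m}.
\]
Since $r^2=p\mu\,Q(r)$ and $(1-r)^2=q(1-\mu)Q(r)$, we have the exact identity
\begin{equation}\label{exact}
P(\bd=\by)=g(\by)p^mq^{N-m}=\Lambda\,R(\by)\,e^{H(\by)}P(\bZ=\by),\qquad\by\in I^n .
\end{equation}

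We can estimate $R$ for nearly regular sequences, so we must show that these dominate even when the event $\bd\in I^n$ is very rare. Call $\by$ {\it balanced} if
\[
(y_i-y_j)^2\le\lambda^2\min(y_i+y_j,\ 2\ell-y_i-y_j)\quad\text{for all }i,j.
\]
The next two lemmas are proved in Section 5.

\begin{lemma}\label{Lbal}
Let $\epsilon_n=n^2e^{-\lambda^2/2}$. Then $P(\bZ\text{ is not balanced})\le\epsilon_n$ and
\[
P(\bd\in I^n,\ \bd\text{ is not balanced})\le\epsilon_nP(\bd\in I^n).
\]
\end{lemma}

\begin{lemma}\label{Lenum}
For large $n$, all balanced $\by$ satisfy $R(\by)\le2$. Let $\by=\by(n)$ be balanced with even sum, let $\min(m,N-m)\to\infty$, and suppose that
\[
V(\by):=\frac{\sum_i(y_i-\bar y)^2}{\ell^2\hat\mu(1-\hat\mu)}\le1+o(1).
\]
Then $R(\by)\sim\sqrt2\,e^{(1-V(\by)^2)/4}$.
\end{lemma}

We reserve the first $n_0$ coordinates to control the parity of $T$. Put $n_0=n$ if $v\le\lambda^{-6}$, and $n_0=\lceil n\lambda^{-6}\rceil$ otherwise. Define
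\[
\xi=\frac{T-nM}{\sqrt{nD}},\qquad \xi'=\sum_{i>n_0}\frac{Z_i-M}{\sqrt{nD}},\qquad
\Psi=\exp\left\{\tfrac14\min(\xi'^2,\lambda^2)\right\}.
\]

\begin{lemma}\label{Ltrans}
Let $nD\ge n^{1/4}$. Then $\E\Psi=(1-v/2)^{-1/2}+o(1)$. Uniformly in $\CE\subset I^n$, up to a negligible additive term,
\begin{equation}\label{trans}
\Lambda^{-1}P(\bd\in\CE)=(1+o(1))\sqrt2\,e^{(1-v^2)/4}\ \E[\Psi;\ \bZ\in\CE,\ T\text{ even}].
\end{equation}
\end{lemma}

\begin{proof}
{\it Integrability.} By Lemma \ref{Laux}a), the exponential moments of $Z$ do not exceed those of the binomial law with parameters $\ell,\mu$. So the binomial Chernoff and Bernstein bounds apply to sums of the $Z_i$. The Chernoff bound for $2N$ trials gives $P(2H(\bZ)\ge t)\le2e^{-t}$. The Bernstein bound gives
\begin{equation}\label{bern}
P(|\xi|>t),\ P(|\xi'|>t)\ \le\ 2\exp\big\{-t^2/(2+t/\sqrt{nD})\big\}.
\end{equation}
Hence $\E e^{3H(\bZ)/2}$ and $\E\Psi^{3/2}$ are bounded. By H\"older's inequality, for every event $\mathcal A$,
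\begin{equation}\label{holder}
\E[e^{H(\bZ)}+\Psi;\ \mathcal A]\le CP(\mathcal A)^{1/3}.
\end{equation}
With $L=\lambda\sqrt D+\lambda^2$ we also have, for large $n$,
\begin{equation}\label{L}
P(|Z-M|>L)\le2e^{-\lambda^2/3},\qquad L^2/(nD)\le n^{-1/5}.
\end{equation}
As $|Z-M|\le n$, this implies Lindeberg's condition for $\xi'$, whose variance is $v+o(1)$. The central limit theorem and the uniform integrability of $\Psi$ give the value of $\E\Psi$.

{\it Typical sequences.} Let $\mathcal T$ be the event that $\bZ$ is balanced and
\[
|\xi|\le\lambda,\qquad|\xi-\xi'|\le\lambda^{-2},\qquad
\Big|\sum_i\frac{(Z_i-M)^2}{nD}-v\Big|\le\lambda^{-1}.
\]
We claim that $P(\mathcal T^c)$ is negligible. For the first two conditions use Lemma \ref{Lbal} and \eqref{bern}. For the last two, replace $Z_i-M$ by zero when its modulus exceeds $L$. By \eqref{L}, this changes probabilities and means negligibly. The terms of $\xi-\xi'$ are then bounded by $n^{-1/10}$ and have total variance at most $vn_0/n\le2\lambda^{-6}$. In the last sum, both the terms and the total variance are at most $n^{-1/5}$. In each case Bernstein's inequality gives a bound $2e^{-c\lambda^2}$, which proves the claim.

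For $\by=\bZ$ we have
\[
\hat\mu-\mu=\frac{\xi\mu(1-\mu)}{\sqrt{nD}},\qquad
\sum_i(Z_i-T/n)^2=\sum_i(Z_i-M)^2-D\xi^2 .
\]
So on $\mathcal T$ we get $\hat\mu\sim\mu$, $1-\hat\mu\sim1-\mu$, $\min(m,N-m)\to\infty$ and $V=v+o(1)$. Taylor's formula gives
\[
H=\xi^2/4+O(\lambda^3/\sqrt{nD})=\ln\Psi+o(1).
\]
By Lemma \ref{Lenum}, $Re^H\sim\sqrt2\,e^{(1-v^2)/4}\Psi$ uniformly on $\mathcal T\cap\{T\text{ even}\}$. For odd $T$ we have $R=0$.

{\it Summation.} Sum \eqref{exact} over the balanced $\by\in\CE$. Since $R\le2$ there, \eqref{holder} shows that $\mathcal T^c$ contributes negligibly, as it does to the expectation in \eqref{trans}. This proves \eqref{trans} with $\bd$ required to be balanced on the left. In particular, $P(\bd\in I^n,\ \bd\text{ balanced})=O(\Lambda)$. By Lemma \ref{Lbal}, the unbalanced sequences add a negligible multiple of $\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{Tint}}

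If $a=b$ and $na$ is odd, both sides of \eqref{main} vanish. In all other cases $1+\eta^n\ge n^{-3}/2$ by Lemma \ref{Laux}d), so negligible terms can be discarded.

Let $nD\ge n^{1/4}$. We claim that
\begin{equation}\label{par}
\E[\Psi;\ T\text{ even}]\sim\tfrac12(1+\eta^n)\,\E\Psi .
\end{equation}
If $v\le\lambda^{-6}$, then $\Psi=1$ and the two sides are equal. Otherwise Lemma \ref{Laux}d) gives $n_0(1-|\eta|)\ge cn^{1/4}\lambda^{-12}$, so $|\eta|^{n_0/2}$ is negligible. Given the $Z_i$ with $i>n_0$, which determine $\Psi$, the sum $T$ is even with probability $(1\pm\eta^{n_0})/2$. This proves \eqref{par}. Lemma \ref{Ltrans} with $\CE=I^n$ now gives \eqref{main}.

Let $nD<n^{1/4}$. Passing to the complementary graph replaces $p,I,Z$ by $q,\ell-I,\ell-Z$ and preserves both sides of \eqref{main}. So we may assume that $\mu\le1/2$, and then $M<2n^{-3/4}$. By Lemma \ref{Laux}c), $a=0$ and $nP(d_1\ge2)\le n(\ell p)^2\to0$. As $b\ge1$, the left-hand side of \eqref{main} tends to $1$, and $1\ge\Lambda\ge B_p(I)^n\to1$. From $Z^2\ge Z$ we get $v\ge1-M$, so $v\to1$. Finally, $nvD\sim nM\ge n\ell p/4\to\infty$, so $\eta^n\to0$ by Lemma \ref{Laux}d). The right-hand side also tends to $1$. \qed

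\subsection{Proof of Theorem \ref{Tpoint}}

In view of Theorem \ref{Tint}, we have to show that
\begin{equation}\label{goal}
P(d_{\max}=b\mid d_{\max}\le b)\sim1-e^{-n\beta}.
\end{equation}
If $nD<n^{1/4}$, then $\min(M,\ell-M)<2n^{-3/4}$. The following four cases are therefore exhaustive.

\medskip\noindent
a) {\it $nD\ge n^{1/4}$, $\beta\ge n^{-4}$ and $v>\lambda^{-6}$.} For fixed $t$, as in \eqref{par},
\[
\E[\Psi;\ Z_1=\dots=Z_t=b,\ T\text{ even}]=\tfrac12\beta^t\big(1+O(|\eta|^{n_0-t})\big)\E\Psi .
\]
Since $\beta^t\ge n^{-4t}$, \eqref{trans} gives $P(d_1=\dots=d_t=b\mid d_{\max}\le b)\sim\beta^t$. So the number of vertices of degree $b$ has conditional factorial moments $(1+o(1))(n\beta)^t$. Then \eqref{goal} follows from the Bonferroni inequalities if $n\beta\to0$, from Poisson convergence if $n\beta$ has a finite positive limit, and from Chebyshev's inequality if $n\beta\to\infty$.

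\medskip\noindent
b) {\it $nD\ge n^{1/4}$, $\beta\ge n^{-4}$ and $v\le\lambda^{-6}$.} By \eqref{L}, $0\le b-M\le L$. Suppose that $n\beta\le\lambda^2$ along a subsequence. Lemma \ref{Laux}e) gives $(1-r)M\sim D$ and $(\ell-b)r\le(1+o(1))D$. Then \eqref{ident} yields $v=1+o(1)+O(\beta L)\to1$, a contradiction. Hence $n\beta>\lambda^2$ and $(1-\beta)^n$ is negligible. By \eqref{trans}, so is $\Lambda^{-1}P(d_{\max}<b)$, whereas $\Lambda^{-1}P(d_{\max}\le b)\ge cn^{-3}$. Both sides of \eqref{goal} tend to $1$.

\medskip\noindent
c) {\it Either $\beta<n^{-4}$, or $M<2n^{-3/4}$ and $b\ge2$.} In the second situation $\beta\le4M^2$ by Lemma \ref{Laux}c), so $n\beta\to0$ in both. The derivative of $\ln B_r(j)$ with respect to $\logit r$ is $j-\ell r$. Thus \eqref{close} gives $B_r(j)\sim B_p(j)$ uniformly in $j$, and $\beta\sim B_p(b)/B_p(I)$. We claim that
\[
\zeta:=nP(d_1\ge b)+\frac{b^2}{\ell p}B_p(b)\to0 .
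\]
In the first situation $b$ lies beyond the mode of $B_p$, since otherwise $B_p(b)/B_p(I)\ge1/n$. Then $\zeta\le(n^2+n^3)B_p(b)=O(1/n)$. In the second, $\ell p\le4M$ and $\zeta\le n(\ell p)^2+2\ell p\to0$.

Given $d_1=b$, the edge $\{1,2\}$ is present with probability $b/\ell$. The remaining part $Y$ of $d_2$ is independent of the edges at vertex $1$, and $P(Y=b-1)=bB_p(b)/(\ell p)$. Hence
\[
\ell\,P(d_2\ge b\mid d_1=b)=\ell P(Y\ge b)+bP(Y=b-1)\le\zeta .
\]
Considering the graphs with exactly one vertex of degree at least $b$, we get
\[
nB_p(b)(1-\zeta)\le P(d_{\max}=b)\le nB_p(b).
\]
Both $B_p(I)$ and $P(d_{\max}\le b)$ are at least $1-\zeta$, and \eqref{goal} follows.

\medskip\noindent
d) {\it Either $M<2n^{-3/4}$ and $b=1$, or $\ell-M<2n^{-3/4}$.} We use Lemma \ref{Laux}c). In the first situation $n\beta=nM\to\infty$, $q^N\to0$ and $nP(d_1\ge2)\to0$. In the second, $b=\ell$, $\beta\to1$ and $p^\ell\to1$. In both, $P(d_{\max}=b)\to1$ and $e^{-n\beta}\to0$. \qed

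\section{Auxiliary facts}

\subsection{Truncated binomial variables and proof of Lemma \ref{Laux}}

a) We use the classical sign-change argument (see \cite{W}). The ratio $P(Z^{(r)}=j)/P(Y=j)$ is monotone on $I$ and zero outside. So the set $J$ where it exceeds $1$ is an interval; if $J$ is empty, the laws coincide. Subtract from $f$ its chord through the end points of $J$, or a supporting line if $J$ is one point. This does not change $\E f(Z^{(r)})-\E f(Y)$, and makes $f\le0$ on $J$ and $f\ge0$ outside. Every term of $\sum_jf(j)(P(Z^{(r)}=j)-P(Y=j))$ is then non-positive.

b) With respect to $s$, the derivatives of $\ln B_r(I)$, $\ln Q(r)$ and $\E Z^{(r)}$ are $\E Z^{(r)}-\ell r$, $2\mu(r)-2r$ and $\Var Z^{(r)}$. Moreover,
\begin{equation}\label{logit}
\logit\mu(r)=2s-\logit p .
\end{equation}
This gives $F'$ and $F''$. Let $\nu=\E Z^{(r)}/\ell\in(0,1)$. By a), the derivative $\Var Z^{(r)}/(\ell\nu(1-\nu))$ of $\logit\nu$ lies in $[0,1]$. Thus $\logit\nu-\logit\mu(r)$, which has the sign of $F'$, decreases with slope at most $-1$. The remaining assertions follow.

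c) Put $z=r/(1-r)$. By \eqref{logit},
\begin{equation}\label{ratio}
z^2=\frac{p\mu}{q(1-\mu)},\qquad\frac{P(Z=j+1)}{P(Z=j)}=\frac{\ell-j}{j+1}\,z\quad(a\le j<b).
\end{equation}
If $M<1/2$, then $P(Z=0)>1/2$, so $a=0<b$ and
\[
M\ge P(Z=1)\ge\ell z/2\ge\sqrt{\ell pM}/2 .
\]
This gives $\ell p\le4M$ and $P(Z=j)\le(\ell z)^j\le(2M)^j$. The other case is symmetric.

d) We may assume $a<b$. By \eqref{ratio}, the law of $Z$ is log-concave. Let $j_0$ be a mode and $\omega=\max_\pm P(Z=j_0\pm1)/P(Z=j_0)\le1$. Estimating the alternating sums on both sides of $j_0$, we get
\[
|\eta|\le P(Z=j_0)\le(1+\omega)^{-1}\le1-\omega/2 .
\]
Log-concavity gives $P(Z=j_0\pm j)\le\omega^j$, so $\Var Z\le C\omega$ if $\omega\le1/2$. This proves the first bound. By \eqref{cond} and c), the numbers $p,q,\mu,1-\mu$ are at least $n^{-2}$ for large $n$. The ratios in \eqref{ratio} then lie in $[n^{-3},n^3]$, so $\omega\ge n^{-3}$.

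e) The first identity in \eqref{ident} follows by summing
\[
(\ell r-j)B_r(j)=(\ell-j)rB_r(j)-(\ell-j+1)rB_r(j-1)
\]
over $j\le b$. The second is its derivative in $s$, because $d\beta/ds=\beta(b-\E Z)$. At the root we have $b\ge M$, so $0\le r-\mu=r\beta(1-b/\ell)\le r\beta(1-\mu)$. This bounds the two ratios. By \eqref{logit}, $\logit p-\logit r=\logit r-\logit\mu$, which gives \eqref{close}. \qed

\subsection{Proof of Lemma \ref{Lbal}}

We move edge ends between two vertices, an operation also used in \cite{LW}. Fix $i\ne j$. Condition on ${\rm a}_{ij}$, on all edges avoiding $i$ and $j$, and on the sums ${\rm a}_{iw}+{\rm a}_{jw}$ for $w\ne i,j$. This determines $d_i+d_j$ and all other degrees. If exactly $t$ of these sums equal $1$, then $d_i-d_j$ is a sum of $t$ independent symmetric signs, and $t\le\min(d_i+d_j,2\ell-d_i-d_j)$.

Under this conditioning the event $\bd\in I^n$ is either impossible or equivalent to
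\[
|d_i-d_j|\le\min(d_i+d_j-2a,\ 2b-d_i-d_j),
\]
where the right-hand side is fixed. Conditioning further on an upper bound for $|d_i-d_j|$ cannot increase the probability that $|d_i-d_j|>\lambda\sqrt t$. By Hoeffding's inequality this probability is at most $2e^{-\lambda^2/2}$. We average over the conditioning and sum over the pairs.

The vector $\bZ$ has the law of the row sums of an $n\times\ell$ matrix of independent Bernoulli variables with mean $r$, conditioned to lie in $I^n$. The same argument applies once we fix the other rows and the column sums of the pair of rows $i,j$. \qed

\subsection{Enumeration of graphs and proof of Lemma \ref{Lenum}}

We use the following theorem. It was proved in the dense and sparse ranges by McKay and Wormald \cite{MW90,MW91} and completed by Liebenau and Wormald \cite[Conjecture 1.2 and Corollary 1.5]{LW}.

\medskip\noindent
{\it There is an absolute $\varepsilon>0$ with the following property. Let $\by=\by(n)$ have even sum and put $\delta=\min(\bar y,\ell-\bar y)$. If $n\delta\to\infty$ and $\max_i|y_i-\bar y|=o(n^\varepsilon\sqrt\delta)$, then $R(\by)\sim\sqrt2\,e^{(1-V(\by)^2)/4}$.}

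\medskip
We may assume $\varepsilon<1/2$. It suffices to treat an arbitrary sequence of balanced $\by(n)$ with even sum. The range $w=\max_iy_i-\min_iy_i$ satisfies $w^2\le\lambda^2(2\delta+w)$, so $w\le\lambda\sqrt{2\delta}+\lambda^2$. If $\delta\ge n^{-\varepsilon}$, the theorem applies and gives both assertions, since $\sqrt2e^{1/4}<2$.

Let $\delta<n^{-\varepsilon}$. By complementation we may assume $\bar y=\delta$, and then $\max_iy_i\le2\lambda^2$. If $m=0$, then $R=1$. Otherwise the configuration model \cite{B} gives $g(\by)=\Pi\,(2m-1)!!/\prod_iy_i!$, where $\Pi$ is the probability that a random pairing is simple. Since $m\lambda^2/n\to0$, the denominator of $R$ is $(1+o(1))(2m/e)^m/\prod_iy_i!$. Hence
\[
R(\by)\sim\Pi\,(2m-1)!!\,(2m/e)^{-m}.
\]
By Stirling's formula, the factor after $\Pi$ is at most $\sqrt2$ and tends to $\sqrt2$ as $m\to\infty$. Thus $R\le2$.

Now let $m\to\infty$ and put $\nu=\sum_iy_i(y_i-1)/(2m)$. The expected numbers of loops and of double edges are $O(\nu)$ and $O(\nu^2)$, while $V\sim1+\nu-\bar y$. The hypothesis $V\le1+o(1)$ therefore forces $\nu\to0$, $V\to1$ and $\Pi\to1$. So $R\to\sqrt2$, as required. \qed

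\begin{thebibliography}{99}
\bibitem{BBG} B.~B.~Bhattacharya, S.~Bhattacharya and S.~Ganguly, Spectral edge in sparse random graphs: upper and lower tail large deviations, arXiv:2004.00611.
\bibitem{B80} B.~Bollob\'as, The distribution of the maximum degree of a random graph, {\it Discrete Math.} {\bf 32} (1980) 201--203.
\bibitem{B} B.~Bollob\'as, {\it Random Graphs}, 2nd ed., Cambridge University Press, 2001.
\bibitem{GJ} G.~Grimmett and S.~Janson, Random graphs with forbidden vertex degrees, arXiv:0712.0270.
\bibitem{K1} O.~Khorunzhiy, On asymptotic properties of Bell polynomials and concentration of vertex degree of large random graphs, arXiv:1904.01339.
\bibitem{K2} O.~Khorunzhiy, On asymptotic properties of high moments of compound Poisson distribution, arXiv:2007.00379.
\bibitem{KS} M.~Krivelevich and B.~Sudakov, The largest eigenvalue of sparse random graphs, {\it Combin. Probab. Comput.} {\bf 12} (2003) 61--72.
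\bibitem{La} R.~Lata\l a, Estimation of moments of sums of independent real random variables, {\it Ann. Probab.} {\bf 25} (1997) 1502--1513.
\bibitem{LW} A.~Liebenau and N.~Wormald, Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph, {\it J. Eur. Math. Soc.} {\bf 26} (2024) 1--40. Statements are numbered as in arXiv:1702.08373.
\bibitem{MWW} B.~D.~McKay, I.~M.~Wanless and N.~C.~Wormald, Asymptotic enumeration of graphs with a given upper bound on the maximum degree, {\it Combin. Probab. Comput.} {\bf 11} (2002) 373--392.
\bibitem{MW90} B.~D.~McKay and N.~C.~Wormald, Asymptotic enumeration by degree sequence of graphs of high degree, {\it European J. Combin.} {\bf 11} (1990) 565--580.
\bibitem{MW91} B.~D.~McKay and N.~C.~Wormald, Asymptotic enumeration by degree sequence of graphs with degrees $o(n^{1/2})$, {\it Combinatorica} {\bf 11} (1991) 369--382.
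\bibitem{P} I.~Pinelis, Positive-part moments via the Fourier-Laplace transform, {\it J. Theoret. Probab.} {\bf 24} (2011) 409--421.
\bibitem{RS} O.~Riordan and A.~Selby, The maximum degree of a random graph, {\it Combin. Probab. Comput.} {\bf 9} (2000) 549--572.
\bibitem{S} M.~Skorski, Handy formulas for binomial moments, arXiv:2012.06270.
\bibitem{W} W.~Whitt, Uniform conditional variability ordering of probability distributions, {\it J. Appl. Probab.} {\bf 22} (1985) 619--633.
\end{thebibliography}

\end{document}
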